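\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Price of Nearly Feasible Iterates: Matrix--Vector Complexity of First Order Methods with Linear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimization under linear equality constraints is studied for methods that access the constraint matrix through products only, and evaluate gradients only within a prescribed distance of the feasible set. For normalized problems with a feasible starting point, we determine how the worst-case, dimension-free number of products depends on this distance. The lower bounds hold for all randomized methods, and the upper bounds are deterministic. For condition number $\kappa\ge2$, small accuracy $\eps$ and constant tolerance $\eta$, smooth nonconvex problems take $\Theta(\kappa\eps^{-2}(1+\log_+(\eps/\eta)))$ products. Tolerances $k^{-a}$ leave the order of the complexity unchanged exactly when $a\le1/2$ in this class, and exactly when $a\le3/2$ in the smooth convex class. In the nonconvex class, every fixed nonincreasing square summable sequence of tolerances, as required by the IPAS method, costs an unbounded factor. The factor is at least of order $\log\log(1/\eps)$ along a sequence of accuracies, and this order is attained. For Lipschitz convex objectives the price is polynomial: the complexity is $\Theta(\kappa/\sqrt{\eps\eta})$ for constant $\eta\in[\eps^3,\eps]$.
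\end{abstract}

\noindent\textbf{Key words:} Linear Equality Constraints, Inexact Projections, Lower Complexity Bounds, Randomized Methods.

\section{Introduction}

The subject of this paper is the amount of linear algebra needed to solve
\begin{equation}\label{problem}
\min_{Ax=b} f(x),
\end{equation}
where $A\in\R^{m\times n}$ has full row rank and condition number at most $\kappa$, and is available only through products with $A$ and $A^T$. The objective may be a weighted sum $f=\sum_iw_if_i$.

Projecting on the feasible set then means running an iterative solver, and one has to decide when to stop it. Kreji\'c, Krklec Jerinki\'c, Rapaji\'c and Rute\v si\'c \cite{ipas} proposed IPAS, a stochastic projected gradient method that stops the solver in iteration $k$ at a residual $\eta_k$. The sequence $\{\eta_k\}$ is nonincreasing and square summable. For smooth nonconvex sums and bounded iterates, they prove that a stationary accumulation point exists almost surely. In most of their tests, $\eta_k=k^{-0.51}$ is cheaper than $\eta_k=10^{-6}$. This raises two questions. How much can infeasible iterates save, if the nearly feasible competitor is designed as well as possible? And can any method that obeys square summable tolerances be optimal?

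Lower bounds are known for methods whose iterates are unrestricted. Under a linear span assumption, smooth nonconvex problems need $\Omega(\kappa\eps^{-2})$ products \cite{sunhong,llx}. Convex and strongly convex problems are treated in \cite{ouyang,salim,zhu}, and Lipschitz convex problems with consensus constraints, where the order is $\kappa/\eps$, in \cite{scaman}. These bounds do not involve the infeasibility of the iterates. Quadratic examples cannot detect its effect, because the gradient of a quadratic can be extrapolated from points arbitrarily close to the starting point. Liu, Lin and Xu \cite{llx} observe that accurate projections give the upper bound $O(\kappa\eps^{-2}\log(1/\eps))$, which exceeds the lower bound by a logarithm.

A single linear system takes $\Omega(\kappa\log(1/\eta))$ products, even with randomization \cite{dem}; see also \cite{chewi,shamir}. This does not show that an optimization method must pay that amount repeatedly, since it can reuse earlier work and choose its own right-hand sides. Error schedules for particular methods are analyzed in \cite{slb,dgn} and optimized in \cite{machart}, on the basis of upper bounds. We know of no earlier lower bound for \eqref{problem} that accounts for the feasibility of the whole sequence of iterates.

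We require the $k$th point at which a gradient is evaluated to lie within distance $\eta_k$ of the feasible set. All results concern the normalized classes of Section 2, a feasible starting point, $\kappa\ge2$, small $\eps$, exact arithmetic, and guarantees that do not depend on the dimension. In this setting we prove the following.
\begin{itemize}
\item For smooth objectives and every nonincreasing tolerance sequence, the optimal number of products is
$$\kappa\sum_{k\le T}\Big(1+\log_+\frac{\rho}{\eta_k}\Big),$$
up to absolute constant factors in front of the sum and in its upper limit. Here $T=\eps^{-2}$ and $\rho=T^{-1/2}$ without convexity, while $T=\eps^{-1/2}$ and $\rho=T^{-3/2}$ with convexity.
\item In the nonconvex class, $\eta_k=k^{-1/2}$ is compatible with the optimal order $\kappa\eps^{-2}$, but no fixed nonincreasing square summable sequence is. The loss is at least of order $\log\log(1/\eps)$ along a sequence of accuracies, and this is sharp. For $\eta_k=k^{-0.51}$ it is of order $\log(1/\eps)$. These lower bounds apply to IPAS with any product-based linear solver and any sample size rule.
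\item For Lipschitz convex objectives and a constant tolerance $\eta$, the complexity grows as $\kappa/\sqrt{\eps\eta}$, from $\kappa/\eps$ at $\eta=\eps$ to $\kappa/\eps^2$ at $\eta=\eps^3$. Below that it grows logarithmically. Thus, without smoothness, infeasible iterates save a power of $1/\eps$.
\item The lower bounds hold for arbitrary randomized methods, with no span assumption. The upper bounds are attained by deterministic methods.
\end{itemize}

Our examples use several known devices: the nonconvex chain of \cite{cdhs}, the flat zones of \cite{ws}, the staggered maximum of \cite{nem}, and the splitting of a chain by constraints \cite{as,scaman,sunhong}. The reduction from randomized methods is in the spirit of \cite{chewi}. We add a constraint block that charges every link of a chain for a new accurate projection, and a two-level chain that yields the rate $\kappa/\sqrt{\eps\eta}$.

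Section 2 fixes the model and gives two auxiliary lemmas. The method behind the upper bounds is described in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds, the main theorem and its consequences for IPAS. Closing comments are in Section 6.

\section{Preliminaries}

We translate the feasible starting point to $x_0=0$, so that $b=0$. Let $S=\ker A$, let $P$ be the orthogonal projector on $S$, and put $\delta(x)=\|x-Px\|$ and $f^*=\inf_Sf$. The singular values of $A$ lie in $[1,\kappa]$ with $\kappa\ge2$. In particular, $\delta(x)\le\|Ax\|$. As in \cite{ipas}, stationarity is measured by $d(x)=P(x-\nabla f(x))-x$, which satisfies
\begin{equation}\label{dnorm}
\|d(x)\|^2=\|P\nabla f(x)\|^2+\delta(x)^2.
\end{equation}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\asymp$ for equality up to such constants, and $\log_+u=\max\{0,\log u\}$.

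Each of the following assumptions defines one class of problems.

\begin{assumption}\label{A1}
The gradient of $f$ is $1$-Lipschitz and $f(0)-\inf_{\R^n}f\le1$.
\end{assumption}
\begin{assumption}\label{A2}
The function $f$ is convex, its gradient is $1$-Lipschitz, $\|\nabla f(0)\|\le1$, and \eqref{problem} has a solution $x^*$ with $\|x^*\|\le1$.
\end{assumption}
\begin{assumption}\label{A3}
The function $f$ is convex and $1$-Lipschitz, and \eqref{problem} has a solution $x^*$ with $\|x^*\|\le1$.
\end{assumption}

Let $\eps\in(0,1)$. Under \ref{A1}, an \emph{$\eps$-solution} is a point with $\|d(x)\|\le\eps$. Under \ref{A2} and \ref{A3}, it is a point with $f(Px)-f^*\le\eps$ and $\delta(x)\le\eps$. Under \ref{A3}, $\nabla f$ stands for a subgradient. The upper bounds hold for any selection, and in the lower bounds we select the subgradient of least norm.

A \emph{method} receives $\nabla f(0)$, makes adaptive and possibly randomized calls for $f(x)$, $\nabla f(x)$, $Ax$ and $A^Ty$, and returns a point. Calls of the last two kinds are \emph{products}. A \emph{tolerance sequence} is a nonincreasing sequence $\eta_k\in(0,\infty]$, $k\ge1$. A run \emph{respects} it if the successive points $x_1,x_2,\dots$ of its gradient calls satisfy
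\begin{equation}\label{tube}
\delta(x_k)\le\eta_k.
\end{equation}
Function values may be requested anywhere, so the trial points of a line search are unrestricted.

For a given class, $\eps$, $\kappa$ and $\{\eta_k\}$, the \emph{complexity} $\M$ is the least $M$ for which there are a number $Q$ and a method with the following property. On every problem of the class, in every dimension, with probability at least $1/2$ the run respects the tolerances and returns an $\eps$-solution after at most $Q$ calls, at most $M$ of which are products. Lower bounds on $\M$ extend to weighted sums with arbitrary weights summing to one, by taking $f_i=f$ for all $i$.

The results are expressed through
\begin{equation}\label{Lambda}
\Lambda(T,\rho)=\sum_{1\le k\le T}\Big(1+\log_+\frac{\rho}{\eta_k}\Big).
\end{equation}
This quantity is nondecreasing in both arguments. Multiplying $\rho$ by $\gamma\ge1$ increases it by a factor of at most $1+\log\gamma$. The parameters attached to the three classes are
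\begin{equation}\label{Trho}
\begin{array}{lll}
\text{\ref{A1}:}& T=\eps^{-2},&\rho=T^{-1/2},\\[2pt]
\text{\ref{A2}:}& T=\eps^{-1/2},&\rho=T^{-3/2},\\[2pt]
\text{\ref{A3}:}& T=\min\big\{\eps^{-2},\max\{\eps^{-1},(\eps\eta)^{-1/2}\}\big\},\quad&\rho=T^{-3/2}.
\end{array}
\end{equation}
Under \ref{A3} we consider only constant tolerances $\eta_k=\eta$.

For $v\in\R^n$ and $\tau>0$, define the inexact projection $\tilde\pi(v,\tau)=v-A^T\lambda$. Here $\lambda$ is the first iterate of the minimal residual method for $AA^T\lambda=Av$, started at zero, whose residual has norm at most $\tau$. Put $q=(\kappa-1)/(\kappa+1)$.

\begin{lemma}\label{lproj}
The point $\tilde v=\tilde\pi(v,\tau)$ satisfies $P\tilde v=Pv$ and $\delta(\tilde v)\le\|A\tilde v\|\le\tau$. It is computed with at most $C\kappa(1+\log_+(\delta(v)/\tau))$ products.
\end{lemma}
\begin{proof}
The residual equals $A\tilde v$, and $PA^T=0$. This gives the first claim. Let $p$ be a polynomial with $p(0)=1$. After $\deg p$ steps, each using two products, the residual norm is at most
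$$\|p(AA^T)Av\|\le\delta(v)\max_{1\le s\le\kappa}s|p(s^2)|.$$
Let $j$ be the least odd integer with $j\ge\kappa$, and let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$. The formula $p_1(s^2)=\kappa\mathcal T_j(s/\kappa)/(s\mathcal T_j'(0))$ defines a polynomial of degree $(j-1)/2$ with $p_1(0)=1$. Since $|\mathcal T_j'(0)|=j$, we have $s|p_1(s^2)|\le1$ on $[1,\kappa]$. The shifted Chebyshev polynomial $p_2$ of degree $i$ with $p_2(0)=1$ is bounded in absolute value by $2q^i\le2e^{-2i/\kappa}$ on $[1,\kappa^2]$. The choice $p=p_1p_2$ proves the second claim.
\end{proof}

The next lemma says that, on a randomly rotated problem, an arbitrary method behaves like a span method supplied with Gaussian vectors. Fix a function $f_0$ and a matrix $A_0$. Let $U$ and $V$ be independent Haar distributed orthogonal matrices, and put
\begin{equation}\label{rot}
f(x)=f_0(Vx),\qquad A=U^TA_0V.
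\end{equation}
We call $Vx$ and $Uy$ the \emph{images} of $x\in\R^n$ and $y\in\R^m$. The output is counted as one more query, and $\nabla f(0)$ as the first answer.

\begin{lemma}\label{lrot}
A run on \eqref{rot} with at most $Q$ calls can be realized jointly with independent standard Gaussian vectors $G_1,\dots,G_{Q+1}\in\R^n$ and $G'_1,\dots,G'_{Q+1}\in\R^m$ so that, almost surely, the image of every query is a linear combination of these vectors and of the images of earlier answers.
\end{lemma}
\begin{proof}
Fix the internal randomness of the method and reveal $U$ and $V$ gradually. At each moment, $V$ is known on the span $H$ of the queries and answers in $\R^n$, and $U$ is known on the corresponding span in $\R^m$. We maintain the property that, given the revealed data, $U$ and $V$ are independent and uniform among the orthogonal extensions of these restrictions. By invariance of Haar measure, this property is preserved when we reveal the image or the preimage of a vector determined by the revealed data.

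Suppose that the $j$th query lies in $\R^n$ and has a component $v\ne0$ orthogonal to $H$. Then $Vv$ is conditionally uniform on the sphere of radius $\|v\|$ in $(VH)^\perp$. We generate it by projecting $G_j$ on $(VH)^\perp$ and rescaling. Whether or not such a component exists, the image of the query lies in $VH+\R G_j$. Queries in $\R^m$ are handled in the same way with $G'_j$.

The function value, or the image of the answer, is now determined by $f_0$ and $A_0$. In the latter case we reveal its preimage, using independent randomness, and pass it to the method. At the end we complete $U$ and $V$ according to their conditional laws. The claim follows by induction on $j$.
\end{proof}

\section{The Method}

Projecting each gradient from scratch can waste a logarithmic factor, since its component normal to $S$ need not be small. We therefore keep an approximation $h_k$ of the projected gradient and update it with differences of gradients. This amounts to a warm start of the multiplier. The approximation is maintained at a fixed accuracy $\tau$, and only the iterate is corrected to the prescribed tolerance.

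\medskip
\noindent\textbf{Algorithm 1}
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Choose $K\in\mathbb N$, $\tau>0$ and $\beta_k\in[0,1]$. Set $x_0=y_0=0$, $g_{-1}=h_{-1}=0$ and $k=0$.
\item[\textbf{S1}] \textit{Gradient.} Obtain $g_k$ with $\|g_k-\nabla f(x_k)\|\le\tau/K^2$.
\item[\textbf{S2}] \textit{Direction.} Set $h_k=\tilde\pi(h_{k-1}+g_k-g_{k-1},\tau)$.
\item[\textbf{S3}] \textit{New point.} Set $y_{k+1}=x_k-h_k/2$ and
$$x_{k+1}=\tilde\pi\big(y_{k+1}+\beta_k(y_{k+1}-y_k),\ \min\{\tau,\eta_{k+1}\}\big).$$
\item[\textbf{S4}] \textit{Loop.} Increase $k$ by one. If $k<K$, return to S1.
\end{itemize}

For smooth objectives we take $g_k=\nabla f(x_k)$. The error allowed in S1 is needed only under \ref{A3}.

By Lemma \ref{lproj} and induction, $Ph_k=Pg_k$, $\delta(h_k)\le\tau$ and $\delta(x_k)\le\tau$. Moreover $\|Ax_k\|\le\eta_k$, which implies \eqref{tube}. The point projected in S2 is within $\tau+\|g_k-g_{k-1}\|$ of $S$, and the point projected in S3 is within $5\tau$ of $S$. Hence the number of products is at most
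\begin{equation}\label{cost}
C\kappa\Big(\Lambda(K,\tau)+\sum_{k=0}^{K-1}\log\Big(1+\frac{\|g_k-g_{k-1}\|}{\tau}\Big)\Big).
\end{equation}
We shall show that the last sum is at most $CK$.

\section{Convergence analysis}

Let the gradient of $f$ be $1$-Lipschitz, and put $u_k=P\nabla f(x_k)$. We compare Algorithm 1 with the feasible sequences defined by $\bar x_0=\bar y_0=0$ and
$$\bar y_{k+1}=\bar x_k-u_k/2,\qquad \bar x_{k+1}=\bar y_{k+1}+\beta_k(\bar y_{k+1}-\bar y_k).$$
The points $Px_k$ and $Py_k$ obey the same recursion with $Pg_k$ in place of $u_k$. By induction, $D_k=Py_k-\bar y_k$ satisfies $\|D_k-D_{k-1}\|\le k\tau/(2K^2)$. So both $\|D_k\|$ and $\|Px_k-\bar x_k\|$ are at most $k(k+3)\tau/(4K^2)$, and for $k\le K$ we obtain
\begin{equation}\label{shadow}
\|Py_k-\bar y_k\|\le\tau,\qquad\|x_k-\bar x_k\|\le2\tau.
\end{equation}

As observed in \cite{dgn}, evaluating a gradient at a shifted point causes an error that is quadratic in the shift. Indeed, with $l_k(y)=f(x_k)+\nabla f(x_k)^T(y-x_k)$,
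\begin{equation}\label{descent}
\begin{split}
f(\bar y_{k+1})&\le l_k(\bar x_k)-\tfrac12\|u_k\|^2+\tfrac12\big(\tfrac12\|u_k\|+2\tau\big)^2\\
&\le l_k(\bar x_k)-\tfrac5{16}\|u_k\|^2+6\tau^2.
\end{split}
\end{equation}

\begin{lemma}\label{up1}
Under \ref{A1}, $\M\le C\kappa\Lambda(CT,\rho)$.
\end{lemma}
\begin{proof}
Take $\beta_k=0$, $\tau=\eps/6$ and $K=\lceil\tau^{-2}\rceil$. Then $\bar x_k=\bar y_k$, and \eqref{shadow} gives $l_k(\bar x_k)\le f(\bar x_k)+2\tau^2$. Summing \eqref{descent}, we get
$$\sum_{k<K}\|u_k\|^2\le\tfrac{16}5(1+8K\tau^2)\le29K\tau^2.$$
Return the point $x_j$, $j<K$, for which $\|h_j\|$ is smallest. Since $\|u_k\|^2\le\|h_k\|^2\le\|u_k\|^2+\tau^2$, identity \eqref{dnorm} gives $\|d(x_j)\|^2\le31\tau^2\le\eps^2$.

Assumption \ref{A1} implies $\|g_0\|\le\sqrt2$. For $k\ge1$ we have $\|g_k-g_{k-1}\|\le\|u_{k-1}\|/2+4\tau$. By $\log(1+s)\le s$ and the Cauchy--Schwarz inequality, the last sum in \eqref{cost} is at most $CK$.
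\end{proof}

In the convex case we use Nesterov's momentum \cite{nesterov}. The additional ingredient is a weighted bound on gradient differences, similar to the weighted gradient bound in \cite{shi}.

\begin{lemma}\label{up2}
Let $f$ be convex with a $1$-Lipschitz gradient and $\|\nabla f(0)\|\le1$. Suppose that some $x^*\in S$ satisfies $\|x^*\|\le1$ and $f(x^*)\le f^*+K^{-2}$. With $\beta_k=k/(k+3)$ and $\tau=K^{-3/2}$, Algorithm 1 uses at most $C\kappa\Lambda(K,\tau)$ products, and $f(Py_K)-f^*\le65/K^2$. Consequently, $\M\le C\kappa\Lambda(CT,\rho)$ under \ref{A2}.
\end{lemma}
\begin{proof}
Put $\theta_k=2/(k+2)$ and define $v_k\in S$ by $\bar x_k=(1-\theta_k)\bar y_k+\theta_kv_k$. Then $v_0=0$ and
$$v_{k+1}=\bar y_k+(\bar y_{k+1}-\bar y_k)/\theta_k=v_k-u_k/(2\theta_k).$$
Let $\Delta_k=f(\bar y_k)-f^*\ge0$ and $b_k=\|\nabla f(\bar y_k)-\nabla f(x_k)\|$. Smoothness and convexity give
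$$l_k(\bar y_k)\le f(\bar y_k)-b_k^2/2,\qquad l_k(v_k)\le f^*+K^{-2}+u_k^T(v_k-x^*).$$
Also, $\theta_ku_k^T(v_k-x^*)=\theta_k^2(\|v_k-x^*\|^2-\|v_{k+1}-x^*\|^2)+\|u_k\|^2/4$. Since $l_k$ is affine, \eqref{descent} yields
\begin{align*}
\Delta_{k+1}+\tfrac1{16}\|u_k\|^2+\tfrac{1-\theta_k}2b_k^2\le{}&(1-\theta_k)\Delta_k+\theta_kK^{-2}+6\tau^2\\
&+\theta_k^2\big(\|v_k-x^*\|^2-\|v_{k+1}-x^*\|^2\big).
\end{align*}
Divide by $\theta_k^2$ and sum over $k<K$. Using $\theta_0=1$, $(1-\theta_k)/\theta_k^2\le\theta_{k-1}^{-2}$ and $1/\theta_k\le K$, we obtain
\begin{equation}\label{acc}
\frac{(K+1)^2}4\Delta_K+\sum_{k<K}\Big(\frac{(k+2)^2}{64}\|u_k\|^2+\frac{k(k+2)}8b_k^2\Big)\le8.
\end{equation}
A projected gradient step from $\bar y_K$ shows that $\|P\nabla f(\bar y_K)\|^2\le2\Delta_K$. With \eqref{shadow}, this gives $f(Py_K)-f^*\le2\Delta_K+\tau^2\le65/K^2$.

For $1\le k<K$, the number $\gamma_k=\|g_k-g_{k-1}\|$ is at most $b_k+\|u_{k-1}\|/2+4\tau$. Thus \eqref{acc} implies $\sum_kk^2\gamma_k^2\le C$. Furthermore,
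$$\log(1+\gamma_k/\tau)\le\log(K/k)+\sqrt K\,k\gamma_k.$$
Since $\sum_{k=1}^K\log(K/k)\le K$, the Cauchy--Schwarz inequality bounds the sum of these terms by $CK$. The term $k=0$ in \eqref{cost} is at most $\log(1+2K^{3/2})\le CK$. This proves the bound on the products.

Under \ref{A2}, take $K=\lceil\sqrt{65/\eps}\,\rceil$ and return $\tilde\pi(y_K,\eps)$. The last projection costs at most $C\kappa(1+\log(1/\eps))\le C\kappa K$ products.
\end{proof}

For Lipschitz objectives we apply Algorithm 1 to a Moreau envelope. When the tolerance is very small we use instead the averaging scheme of Nesterov and Shikhman \cite{ns}, in which a new subgradient has little effect on the next query point.

\begin{lemma}\label{up3}
Under \ref{A3} with constant tolerance $\eta$, we have $\M\le C\kappa T(1+\log_+(\rho/\eta))$.
\end{lemma}
\begin{proof}
Case 1: $\eta\ge\eps^3$. Put $\mu=\min\{\eps,\eta\}/300$ and
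$$\tilde f(x)=\min_v\big\{\mu f(x+v)+\|v\|^2/2\big\}.$$
This function is convex with a $1$-Lipschitz gradient, and $\mu f-\mu^2/2\le\tilde f\le\mu f$. The minimizer is $-\nabla\tilde f(x)$ and has norm at most $\mu$. The subproblem is strongly convex, so the projected subgradient method on the ball $\|v\|\le\mu$ approximates its minimizer to any prescribed accuracy. This takes no products, and a number of subgradient calls independent of the dimension.

Run Algorithm 1 on $\tilde f$ with tolerance $\eta/2$ and $K=\lceil\sqrt{130/(\mu\eps)}\,\rceil\asymp T$. Every subgradient of $f$ is requested within distance $\eta/2+\mu\le\eta$ of $S$. Lemma \ref{up2} applies because $\tilde f(x^*)-\inf_S\tilde f\le\mu^2/2\le\mu\eps/520\le K^{-2}$. It gives the stated number of products and
$$f(Py_K)-f^*\le\frac{65}{\mu K^2}+\frac\mu2\le\eps.$$
We return $\tilde\pi(y_K,\eps)$ as before.

Case 2: $\eta<\eps^3$. Put $K=\lceil9/\eps^2\rceil$, $\alpha=K^{-1/2}$ and $\tau=\min\{\eta,K^{-3/2}\}$. Starting from $v_0=x_0=0$, compute $g_k=\nabla f(x_k)$ and
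$$v_{k+1}=\tilde\pi(v_k-\alpha g_k,\alpha),\qquad x_{k+1}=\tilde\pi\Big(\frac{(k+1)x_k+v_{k+1}}{k+2},\tau\Big).$$
Set $x_{-1}=0$. The point $(k+1)x_k-kx_{k-1}$ has projection $Pv_k$ and lies within $(2k+1)\tau$ of $S$. By convexity,
\begin{align*}
(k+1)f(x_k)-kf(x_{k-1})-f^*&\le g_k^T\big((k+1)x_k-kx_{k-1}-x^*\big)\\
&\le(Pg_k)^T(Pv_k-x^*)+(2k+1)\tau.
\end{align*}
The last inner product is at most $(\|Pv_k-x^*\|^2-\|Pv_{k+1}-x^*\|^2)/(2\alpha)+\alpha/2$. Summation gives $K(f(x_{K-1})-f^*)\le\sqrt K+K^2\tau\le2\sqrt K$. Hence $f(Px_{K-1})-f^*\le3/\sqrt K\le\eps$, and $x_{K-1}$ is an $\eps$-solution.

The first projection in step $k$ starts within $2\alpha$ of $S$, and the second within $\tau+\alpha/(k+1)$. By Lemma \ref{lproj}, together they cost at most
$$C\kappa\Big(1+\log\frac K{k+1}+\log_+\frac{K^{-3/2}}\eta\Big)$$
products. Summing over $k<K$ completes the proof.
\end{proof}

\section{Complexity results}

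We now construct the hard problems. The constraints have the same form in all three classes. They depend on the tolerances, on a length $K\ge2$ and on a scale $\sigma>0$.

Let $\ell=\lceil1/\log(1/q)\rceil$. Since $\kappa\ge2$, we have $\ell\ge\kappa/4$ and $1/9\le q^\ell\le1/e$. Define the nondecreasing integers
$$i_t=\ell\max\Big\{2,\Big\lfloor\log_9\frac{\sigma}{32\eta_t}\Big\rfloor\Big\},\qquad t=1,\dots,K,$$
with $i_t=2\ell$ if $\eta_t=\infty$. They satisfy
\begin{equation}\label{stage}
i_t-\ell\ge c\kappa\big(1+\log_+(\sigma/\eta_t)\big).
\end{equation}
Put $n_0=i_K+\ell$ and define $J\in\R^{(n_0-1)\times n_0}$ by
$$(Jv)_j=\tfrac{\kappa+1}2v_{j+1}-\tfrac{\kappa-1}2v_j.$$
The triangle inequality gives $\|y\|\le\|J^Ty\|\le\kappa\|y\|$, so the singular values of $J$ lie in $[1,\kappa]$. Its kernel is spanned by the unit vector $z$ proportional to $(q^j)_j$.

Let $z_{\le i}$ and $z_{>i}$ be obtained from $z$ by setting the other entries to zero. For $i\le i_K$,
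\begin{equation}\label{tail}
\|z_{>i}\|^2=\frac{q^{2i}-q^{2n_0}}{1-q^{2n_0}}\ge\frac{q^{2i}}4,\qquad\|z_{\le\ell}\|^2\ge1-q^{2\ell}\ge\frac14.
\end{equation}
Set $a=z_{\le\ell}/\|z_{\le\ell}\|^2$ and $a'=z_{>2\ell}/\|z_{>2\ell}\|^2$. These vectors are orthogonal, $z^Ta=z^Ta'=1$, and their norms are at most $2q^{-2\ell}\le B:=162$.

The tolerance enters through the following fact: a nearly feasible vector with short support has a small inner product with $a'$.

\begin{lemma}\label{lblock}
If $v\in\R^{n_0}$ vanishes after entry $i_t$ and $\|v-zz^Tv\|\le2\eta_t/\sigma$, then $|v^Ta'|\le1/4$.
\end{lemma}
\begin{proof}
If $i_t=2\ell$, then $v^Ta'=0$. Otherwise write $v=sz+v'$ with $v'\perp z$. After entry $i_t$ the vector $v'$ agrees with $-sz$, so \eqref{tail} gives $|s|\le2q^{-i_t}\|v'\|$. Therefore
$$|v^Ta'|\le|s|+\|a'\|\|v'\|\le4q^{-i_t}\|v'\|\le8\cdot9^{i_t/\ell}\,\eta_t/\sigma\le1/4.\qedhere$$
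\end{proof}

We identify $\R^n$ with $\R^{n_0\times p}$ and $\R^m$ with $\R^{(n_0-1)\times p}$, using the Frobenius norm. Let $A_0X=JX$. The orthogonal projection on $S_0=\ker A_0$ is $X\mapsto zz^TX$. For $t\le K$ define the linear functionals
$$\xi_t(X)=a^TXe_t,\qquad\zeta_t(X)=(a')^TXe_t,$$
where $e_t$ is the $t$th coordinate vector of $\R^p$. Their $2K$ gradients are orthogonal and have norms at most $B$. On $S_0$ we have $\xi_t=\zeta_t$.

Call $X$ \emph{idle at $t$} if $|\zeta_j(X)|\le1/2$ for $t\le j\le K$ and $|\xi_j(X)|\le1/2$ for $t<j\le K$. A function $\Phi$ is a \emph{chain} of radius $r\ge1$ and width $\omega\in(0,\infty]$ if it has the following two properties.
\begin{itemize}
\item[a)] If $\|X\|>r$, then $\nabla\Phi(X)$ is a multiple of $X$.
\item[b)] If $X$ is idle at $t$ and $\operatorname{dist}(X,S_0)\le\omega$, then $\nabla\Phi(X)$ lies in the span of $X$, $\nabla\xi_1,\dots,\nabla\xi_t$ and $\nabla\zeta_1,\dots,\nabla\zeta_{t-1}$.
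\end{itemize}
In our examples $r$ does not depend on $p$, and no point of
$$\BB=\{X\in S_0:\ \|X\|>r\ \text{ or }\ \zeta_K(X)\le1/2\}$$
is an approximate solution.

\begin{lemma}\label{lchain}
Let $\Phi$ be a chain of radius $r$ and width $\omega\ge\eta_1/\sigma$, and let $p\ge1280B^2r^2K(Q+1)n_0$. Run any method on \eqref{rot}, where $f_0$ is a positive multiple of $\Phi(\cdot/\sigma)$. The following event has probability at most $1/10$: the run respects the tolerances, makes at most $Q$ calls and at most $\sum_{t<K}(i_t-\ell)$ products, and returns a point $x$ with $VPx/\sigma\notin\BB$.
\end{lemma}
\begin{proof}
Stop the method if it tries to exceed $Q$ calls, and use Lemma \ref{lrot}. Let $E\subset\R^p$ be the span of the rows of all the Gaussian matrices $G_j$ and $G'_j$. Its dimension is at most $2(Q+1)n_0$, and its law is invariant under rotations.

Let $\vartheta$ be the norm of the projection on the first $K$ coordinates, restricted to $E$. If $P_E$ is the projector on $E$, then $\vartheta^2\le\sum_{j\le K}\|P_Ee_j\|^2$. So $\mathbb E\vartheta^2\le2K(Q+1)n_0/p$, and Markov's inequality gives $\vartheta\le1/(8Br)$ with probability at least $9/10$. Assume that this holds, and consider a run that respects the tolerances and both budgets. We show that $VPx/\sigma\in\BB$.

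Suppose that $Y$ vanishes outside its first $K$ columns and that the rows of $Z$ lie in $E$. Then $|\langle Y,Z\rangle|\le\vartheta\|Y\|\|Z\|$, and therefore
\begin{equation}\label{split}
\max\{\|Y\|,\|Z\|\}\le2\|Y+Z\|.
\end{equation}
If in addition $\|Y+Z\|\le r$, then $\|Ze_j\|\le2\vartheta r$ for $j\le K$, so
\begin{equation}\label{leak}
|\xi_j(Z)|\le1/4,\qquad|\zeta_j(Z)|\le1/4,\qquad j\le K.
\end{equation}

For matrices of either size, let $\LL(t,i)$ be the space of all sums $Y+Z$ in which the rows of $Z$ lie in $E$, the columns of $Y$ after column $t$ vanish, and column $t$ of $Y$ vanishes after entry $i$. Then $\LL(t,i)\subset\LL(t,i+1)\subset\LL(t+1,\ell)$.

We attach a state $(t,i)$ to the run, initially $(1,\ell)$. A product increases $i$ by one. A gradient call made when $i>i_t$ changes the state to $(t+1,\ell)$. No other call changes it. Leaving the value $t$ takes more than $i_t-\ell$ products, so $t<K$ throughout the run.

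We claim that the images of all queries and answers lie in the space $\LL(t,i)$ of the current state. This holds for $\nabla f(0)$ by property b), since $0$ is idle at $1$. Lemma \ref{lrot} shows that it remains true for each new query. The matrices $J$ and $J^T$ map $\LL(t,i)$ into $\LL(t,i+1)$, which settles products.

Now consider a gradient call in state $(t,i)$. Write the image of the query as $\sigma X$, with $X=Y+Z\in\LL(t,i)$. At least $t-1$ gradient calls precede it, so
\begin{equation}\label{near}
\operatorname{dist}(X,S_0)\le\eta_t/\sigma\le\omega.
\end{equation}
If $\|X\|>r$, the claim follows from a). Otherwise $X$ is idle at $t+1$ by \eqref{leak}, and b) gives $\nabla\Phi(X)\in\LL(t+1,\ell)$. This suffices when $i>i_t$.

Let $i\le i_t$. Apply \eqref{split} to $Y-zz^TY$ and $Z-zz^TZ$. By \eqref{near}, $\|Y-zz^TY\|\le2\eta_t/\sigma$, and Lemma \ref{lblock} gives $|\zeta_t(Y)|\le1/4$. Together with \eqref{leak}, this shows that $X$ is idle at $t$. So $\nabla\Phi(X)\in\LL(t,i)$ by b), and the claim is proved.

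Finally, write $Vx/\sigma=Y+Z\in\LL(t,i)$ for the output. Then $\bar X=VPx/\sigma$ equals $zz^TY+zz^TZ$. Column $K$ of $zz^TY$ vanishes because $t<K$. If $\|\bar X\|\le r$, then \eqref{leak} gives $\zeta_K(\bar X)\le1/4$. In either case $\bar X\in\BB$.
\end{proof}

Suppose that the problems of Lemma \ref{lchain} belong to a given class, and that no $x$ with $VPx/\sigma\in\BB$ is an $\eps$-solution. Then any method fails with probability at least $9/10$ for some choice of $U$ and $V$. Since $Q$ is arbitrary, \eqref{stage} gives
\begin{equation}\label{master}
\M\ge c\kappa\Lambda(K-1,\sigma).
\end{equation}
It remains to construct a chain for each class. In the next three lemmas $\eps$ is smaller than an absolute constant, which ensures $K\ge2$.

\begin{lemma}\label{low1}
Under \ref{A1}, $\M\ge c\kappa\Lambda(cT,\rho)$.
\end{lemma}
\begin{proof}
Fix smooth nondecreasing functions $\psi$ and $\varphi$ as follows. The function $\psi$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The function $\varphi$ takes values in $[0,4]$, with $\varphi'=1$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$. With $\zeta_0\equiv1$, put
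$$H=\sum_{t=1}^K\psi(\zeta_{t-1})\varphi(\xi_t).$$
Different terms depend on orthogonal directions. Hence $0\le H\le4K$, $\|\nabla H\|\le B_1\sqrt K$ and $\|\nabla^2H\|\le B_1$ for an absolute constant $B_1\ge1$. Let $r=8B_1\sqrt K$ and
$$\Phi(X)=\tfrac14\|X\|^2-\big(1-\psi(\|X\|/r)\big)H(X).$$
The first two derivatives of the cutoff factor are bounded by $C/r$ and $C/r^2$. So $\nabla\Phi$ is Lipschitz with an absolute constant $L_0$. Also $\Phi(0)-\inf\Phi\le4K$.

Property a) is clear. If $X$ is idle at $t$, the terms of $H$ with index larger than $t$ have zero gradient at $X$. Thus $\Phi$ is a chain of infinite width.

We claim that at every $X\in\BB$ the projection of $\nabla\Phi(X)$ on $S_0$ has norm at least $1/2$. If $\|X\|\ge r/2$, the derivative along $X/\|X\|\in S_0$ is at least $r/4-B_1\sqrt K\ge1$, because $\psi'H\ge0$. Otherwise the cutoff factor is $1$ near $X$, and $\zeta_K(X)\le1/2$. Let $t$ be the first index for which $s=\zeta_t(X)=\xi_t(X)$ is less than $1$. The derivative along the unit vector $ze_t^T\in S_0$ is then at most $s/2-\varphi'(s)\le-1/2$. This proves the claim.

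Take $\sigma=3L_0\eps$, $K=\lfloor(36L_0\eps^2)^{-1}\rfloor$ and $f_0=\sigma^2L_0^{-1}\Phi(\cdot/\sigma)$. Then \ref{A1} holds. If $VPx/\sigma\in\BB$, the claim and \eqref{dnorm} give
$$\tfrac32\eps\le\|P\nabla f(Px)\|\le\|P\nabla f(x)\|+\delta(x)\le\sqrt2\,\|d(x)\|.$$
So $x$ is not an $\eps$-solution, and \eqref{master} applies.
\end{proof}

\begin{lemma}\label{low2}
Under \ref{A2}, $\M\ge c\kappa\Lambda(cT,\rho)$.
\end{lemma}
\begin{proof}
Write $s_+=\max\{s,0\}$. With $\zeta_0\equiv3K$, put
$$F=\frac12\sum_{t=1}^K(\zeta_{t-1}-\xi_t-1)_+^2.$$
This function is convex, and its gradient is Lipschitz with an absolute constant $B_2\ge1$. It vanishes at $X^*=3Kz(e_1+\dots+e_K)^T\in S_0$, a point of norm $R=3K^{3/2}$. Hence $F(X)\le B_2(\|X\|^2+R^2)$. Let $g(X)=2B_2(\|X\|^2-R^2)$ and
$$\Phi=\max_{0\le\lambda\le1}\big\{(1-\lambda)F+\lambda g-R^2\lambda^2/2\big\}.$$
Then $\Phi$ is convex, $\Phi\ge F\ge0$ and $\Phi(X^*)=0$.

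The maximizer $\lambda(X)$ is the point of $[0,1]$ nearest to $(g(X)-F(X))/R^2$, and $\nabla\Phi=(1-\lambda)\nabla F+\lambda\nabla g$. For $\|X\|\ge r:=2R$ we have $g-F\ge R^2$, so $\lambda=1$. On the ball of radius $r$, the gradients of $F$ and $g$ are bounded by $CR$, and $\lambda$ is $C/R$-Lipschitz. It follows that $\nabla\Phi$ is Lipschitz with an absolute constant $L_0$. At a point idle at $t$, the terms of $F$ with index larger than $t$ have zero gradient. Thus $\Phi$ is a chain of infinite width.

Let $X\in\BB$. If $\|X\|>r$, then $\Phi(X)\ge5R^2$. Otherwise
$$\sum_{t=1}^K(\zeta_{t-1}-\xi_t-1)=2K-\zeta_K\ge K,$$
and the Cauchy--Schwarz inequality gives $F(X)\ge K/2$. In both cases $\Phi(X)\ge K/2$.

Take $K=\lfloor(19L_0\eps)^{-1/2}\rfloor$, $\sigma=1/R\asymp\rho$ and $f_0=\sigma^2L_0^{-1}\Phi(\cdot/\sigma)$. The function $f$ has a feasible global minimizer of norm $1$, so \ref{A2} holds. If $VPx/\sigma\in\BB$, then $f(Px)-f^*\ge1/(18L_0K^2)>\eps$. Now apply \eqref{master}.
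\end{proof}

In the last example the tolerance does more than raise the cost of each link. We join several short chains by a staggered maximum. An infeasible point can jump from one short chain to the next, but a nearly feasible point has to pass through every link.

\begin{lemma}\label{low3}
Under \ref{A3} with constant tolerance $\eta$, we have $\M\ge c\kappa T(1+\log_+(\rho/\eta))$.
\end{lemma}
\begin{proof}
Let $K=I\nu$, where the positive integers $I$ and $\nu$ are chosen below. For $i=1,\dots,I$ put
$$\phi_i=-\xi_{(i-1)\nu+1}+\sum_{t=(i-1)\nu+2}^{i\nu}(\zeta_{t-1}-\xi_t-2)_+.$$
Each $\phi_i$ is convex and $2B\sqrt\nu$-Lipschitz. Since $s_+\ge s$,
$$\phi_i\ge\sum_{t=(i-1)\nu+1}^{i\nu}(\zeta_t-\xi_t)-\zeta_{i\nu}-2(\nu-1).$$
The sum is a linear functional of norm at most $2B\sqrt\nu$ that vanishes on $S_0$. Therefore
\begin{equation}\label{group}
\phi_i(X)\ge-2B\sqrt\nu\operatorname{dist}(X,S_0)-2\nu\qquad\text{if }\zeta_{i\nu}(X)\le1/2.
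\end{equation}

Set $\Gamma=(2B+3)\nu$ and $X^*=3I\Gamma z(e_1+\dots+e_K)^T\in S_0$. The norm of $X^*$ is $R=3I\Gamma\sqrt K=(6B+9)K^{3/2}$. Define
$$F=3I\Gamma+\max_{i\le I}(\phi_i-i\Gamma),\qquad\Phi(X)=\max\big\{0,\ F(X),\ 6B\sqrt\nu(\|X\|-R)\big\}.$$
The function $\Phi$ is convex and $6B\sqrt\nu$-Lipschitz. We have $F(X^*)=-\Gamma$, so $\Phi(X^*)=0$ and $F(X)\le2B\sqrt\nu(\|X\|+R)$. For $\|X\|>r:=2R$ the third term in $\Phi$ is therefore strictly the largest, which gives a).

Let $X$ be idle at $t$, where $(i-1)\nu<t\le i\nu$, and let $\operatorname{dist}(X,S_0)\le\sqrt\nu$. By \eqref{group}, $\phi_i(X)\ge\nu-\Gamma$. For $j>i$ we have $\phi_j(X)\le1/2$, and hence $\phi_j(X)-j\Gamma<\phi_i(X)-i\Gamma$. So no index $j>i$ is active in $F$. The terms of $\phi_i$ with index larger than $t$ vanish near $X$. The third term in $\Phi$ is active only away from the origin, where its gradient is a multiple of $X$. Thus b) holds with $\omega=\sqrt\nu$. If $I=1$ there is no index $j>i$, and b) holds with $\omega=\infty$.

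On $\BB$ we have $\Phi\ge I\Gamma$. This is clear if $\|X\|>r$, and otherwise it follows from \eqref{group} with $i=I$. Take $\sigma=1/R$ and $f_0=\Phi(\cdot/\sigma)/(6B\sqrt\nu R)$. Then \ref{A3} holds, and $VPx/\sigma\in\BB$ implies
\begin{equation}\label{gap}
f(Px)-f^*\ge\frac{I\Gamma}{6B\sqrt\nu R}=\frac1{18B\nu\sqrt I}.
\end{equation}

Finally, let $\gamma=1/(19B)$ and
$$I=\max\Big\{1,\Big\lfloor\min\Big\{\frac\eps\eta,\frac{\gamma^2}{\eps^2}\Big\}\Big\rfloor\Big\},\qquad\nu=\Big\lfloor\frac\gamma{\eps\sqrt I}\Big\rfloor.$$
For $\eps\le\gamma$ we have $\nu\ge1$, and the right-hand side of \eqref{gap} exceeds $\eps$. If $I>1$, then $\eta I\le\eps$ and
$$\eta/\sigma=(6B+9)\,\eta I\cdot\nu\sqrt I\cdot\sqrt\nu\le(6B+9)\gamma\sqrt\nu\le\sqrt\nu.$$
So the width condition of Lemma \ref{lchain} holds in all cases. Since $I\asymp(\eps T)^2$, we have $K\asymp\sqrt I/\eps\asymp T$ and $\sigma\asymp\rho$. The statement follows from \eqref{master}.
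\end{proof}

\begin{theorem}\label{main}
There are absolute constants $c,C,\eps_0>0$ such that the following holds for all $\kappa\ge2$ and $0<\eps\le\eps_0$.
\begin{itemize}
\item[a)] Under \ref{A1} or \ref{A2}, for every nonincreasing tolerance sequence and with $T,\rho$ given by \eqref{Trho},
$$c\kappa\sum_{1\le k\le cT}\Big(1+\log_+\frac\rho{\eta_k}\Big)\le\M\le C\kappa\sum_{1\le k\le CT}\Big(1+\log_+\frac\rho{\eta_k}\Big).$$
The same bounds hold if \eqref{tube} is replaced by $\|Ax_k\|\le\eta_k$.
\item[b)] Under \ref{A3}, for every constant tolerance $\eta\in(0,\infty]$,
$$\M\asymp\begin{cases}\kappa/\eps,&\eta\ge\eps,\\ \kappa/\sqrt{\eps\eta},&\eps^3\le\eta\le\eps,\\ \kappa\eps^{-2}\big(1+\log(\eps^3/\eta)\big),&\eta\le\eps^3.\end{cases}$$
\end{itemize}
\end{theorem}
\begin{proof}
Part a) combines Lemmas \ref{up1}, \ref{up2}, \ref{low1} and \ref{low2}. The residual condition is stronger than \eqref{tube}, and Algorithm 1 satisfies it. Part b) combines Lemmas \ref{up3} and \ref{low3}, since $\rho\le\eta$ in the first two ranges and $\rho=\eps^3$ in the third.
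\end{proof}

\noindent\textbf{Remark.} The price is paid for the path rather than for the final point. Under \ref{A1}, for example, one can run Algorithm 1 without tolerances and apply $\tilde\pi(\cdot,\eta)$ once, with $\eta\le\eps$. By \eqref{dnorm}, the result is a $4\eps$-solution with residual at most $\eta$. Its cost is the sum $O(\kappa\eps^{-2}+\kappa\log(\eps/\eta))$. Keeping all iterates that close to $S$ costs the product $\Theta(\kappa\eps^{-2}(1+\log(\eps/\eta)))$.

\begin{corollary}\label{cor}
Let the tolerance sequence be fixed, and let $\eps\to0$.
\begin{itemize}
\item[a)] Let $\eta_k=\gamma k^{-a}$ with $\gamma>0$ and $a\ge0$. Put $a_0=1/2$ under \ref{A1} and $a_0=3/2$ under \ref{A2}. Then $\M=\Theta(\kappa T)$ if $a\le a_0$, and $\M=\Theta(\kappa T\log(1/\eps))$ if $a>a_0$. The constants depend on $a$ and $\gamma$.
\item[b)] Under \ref{A1}, if $\sum_k\eta_k^2<\infty$, then
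$$\lim_{\eps\to0}\frac{\M}{\kappa\eps^{-2}}=\infty,\qquad\limsup_{\eps\to0}\frac{\M}{\kappa\eps^{-2}\log\log(1/\eps)}\ge c.$$
For the square summable sequence $\eta_k=1/(\sqrt k\log(k+1))$ we have $\M=O(\kappa\eps^{-2}\log\log(1/\eps))$.
\end{itemize}
\end{corollary}
\begin{proof}
In a) we have $\rho/\eta_k=k^aT^{-a_0}/\gamma$. If $a\le a_0$, this ratio is bounded for $k\le CT$. If $a>a_0$, its logarithm is at most $(a-a_0)\log T+O(1)$ for $k\le CT$, and at least $(a-a_0)\log T-O(1)$ for $k\ge cT/2$.

For b), denote the constant $c$ of Theorem \ref{main} by $c_0$, and put $j=\lfloor c_0\eps^{-2}/2\rfloor$. For small $\eps$ we have $\eps^2\ge c_0/(4j)$. The terms with $j<k\le2j$ give
$$\M\ge c\kappa\eps^{-2}\log_+\frac{c_0}{4j\eta_j^2}.$$
Monotonicity and square summability imply $j\eta_j^2\to0$. Also $j\eta_j^2\le1/\log j$ for infinitely many $j$, since $\sum1/(j\log j)$ diverges. Every large $j$ arises from some $\eps$, so both lower bounds follow. For the last claim, note that $\eps/\eta_k\le C\log(1/\eps)$ when $k\le C\eps^{-2}$.
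\end{proof}

IPAS controls the residuals of its projections rather than those of its iterates. The next statement shows that this makes no difference.

\begin{corollary}\label{coripas}
Consider IPAS \cite{ipas} with fixed parameters, a feasible starting point, any sample size rule, and any linear solver that accesses $A$ through products. Let its projection tolerances $\{\hat\eta_k\}_{k\ge0}$ be nonincreasing and square summable. Under \ref{A1}, its worst-case number of products obeys both lower bounds of Corollary \ref{cor} b). If $\hat\eta_k=O(k^{-a})$ with $a>1/2$, in particular for $a=0.51$, this number is $\Omega(\kappa\eps^{-2}\log(1/\eps))$.
\end{corollary}
\begin{proof}
Take $f_i=f$ for all $i$. IPAS evaluates gradients only at its iterates. An iteration that rejects its trial point leaves the iterate unchanged, so it needs no new gradient call. Number the remaining iterates $x_0=0,x_1,\dots$. The point $x_j$ is produced in an iteration $k\ge j-1$.

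The step sizes are bounded below by some $\underline t\in(0,1)$ that depends only on the parameters. By \cite[Lemmas 2.2, 4.1 and 4.2], both an accepted step and a new projection of the current iterate satisfy
$$\|Ax_j\|\le(1-\underline t)\|Ax_{j-1}\|+\hat\eta_{j-1}.$$
Define $\eta_0=\hat\eta_0/\underline t$ and $\eta_j=(1-\underline t)\eta_{j-1}+\hat\eta_{j-1}$. Then $\|Ax_j\|\le\eta_j$. We have $\eta_1=\eta_0$, and induction shows that $\{\eta_j\}$ is nonincreasing. It is the sum of a geometric sequence and the convolution of $\{\hat\eta_j\}$ with a geometric sequence. Hence it is square summable, and it is $O(j^{-a})$ whenever $\{\hat\eta_j\}$ is. IPAS respects this sequence, so Corollary \ref{cor} applies.
\end{proof}

\section{Conclusions}

On smooth problems, near feasibility costs only a constant factor down to a critical tolerance, and a logarithm in every iteration below it. The critical decay is $k^{-1/2}$ without convexity and $k^{-3/2}$ with it. The square summability condition of IPAS lies just beyond the first threshold. No improvement of the linear solver or of the sampling can therefore give that method the optimal worst-case order of products. For Lipschitz convex problems the gain from infeasible iterates is much larger, and reaches a factor of order $1/\eps$ at tolerance $\eps^3$.

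The results are worst-case statements with unoptimized constants. The hard problems have dimension polynomial in $Q$, $\kappa$, $1/\eps$ and $\log_+(1/\eta_K)$, and the bounds say nothing about methods that factorize $A$. In the Lipschitz class the tolerance is a distance rather than a residual, and we have not minimized the number of subgradient calls. We leave open whether the optimal numbers of products and subgradients can be attained simultaneously for $\eps^3<\eta<\eps$.

\end{document}
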